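# Approximating the Shapley Value to Any Fraction of the Cut Weight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Azari Soufiani, Chickering, Charles and Parkes approximate the Shapley value of a strongly sub-additive game by partitioning its $n$ agents. With parts of size at most $k$, their method takes time exponential in $k$ and errs by at most $2F$ per agent, where $F$ is the weight cut in a pairwise similarity graph. Under the same assumption, and for every fixed $\epsilon>0$, we reduce the error to $\epsilon F$ in deterministic time polynomial in $n2^k$. When $k$ is also fixed, the *sum* of all errors can be made at most $\epsilon F$ in polynomial time. For fixed $k$ the two running times are $n^{\tilde O(1/\epsilon)}$ and $n^{\tilde O(1/\epsilon^2)}$, and no deterministic value-oracle algorithm can lower either power of $1/\epsilon$. The upper bounds extend to arbitrary games with a modified cut weight.

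**Keywords:** Coalitional games, Shapley value, Graph partitioning, Derandomization

## 1. INTRODUCTION

A platform that trains a classifier on crowdsourced labels and features has to divide the credit among contributors whose work overlaps. The Shapley value is the standard rule, but it involves exponentially many coalitions. Azari Soufiani et al. [2] proposed grouping similar contributors and solving each group exactly. Their guarantee holds with certainty and depends only on the similarity $F$ that crosses between groups.

Small groups may force $F$ to be large. On a star-shaped similarity graph, their estimate can be wrong by a quarter of the total edge weight unless one group contains most of the agents (§6). Can the interactions across the cut be recovered deterministically? If so, how does the cost grow with the accuracy?

### 1.1 Our Contributions

Take a strongly sub-additive game and any given partition with parts of size at most $k$ and cut weight $F$. All the guarantees below are deterministic, and $\tilde O(x)$ means $O(x\operatorname{polylog}x)$.

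| Result | Error | Time |
|---|---|---|
| [2] | $2F$ for each agent | $O(n2^k)$ |
| Corollary 1 | $F$ summed over all agents | $O(n2^k+n^2)$ |
| Theorem 2(a) | $\epsilon F$ for each agent | $\min\{(n2^k)^{\tilde O(1/\epsilon^3)},\ n^{\tilde O(k^2/\epsilon)}\}$ |
| Theorem 2(b) | $\epsilon F$ summed over all agents | $n^{\tilde O(k^4/\epsilon^2)}$ |

Theorem 2 is the main result. Taking $k=1$, it makes the total error any fixed fraction of the total edge weight in polynomial time, on every graph. Theorem 3 shows that, for large $n$, the last two guarantees require $2^{\Omega(1/\epsilon)}$ and $2^{\Omega(1/\epsilon^2)}$ deterministic queries.

The authors of [2] suggest that their hypothesis might be weakened. Theorem 2 holds for every game once $F$ is replaced by a quantity $F^*$ that also charges for violations of strong sub-additivity.

The results are theoretical. The polynomials have large degree, and we report no experiments.

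### 1.2 Related Work

Exact multi-issue decompositions are due to Conitzer and Sandholm [5], and games on weighted graphs to Deng and Papadimitriou [6]. Chen et al. [4] and Yang et al. [13] bound the error of local computations under conditional-independence and stability assumptions. As in [2], their error is of the order of the interaction that is discarded. Uribarri and Matakos [12] give deterministic rules that are exact for games of low interaction order.

Random sampling [3] is much cheaper if failure is allowed with small probability. Applied to the game $u$ of Lemma 1, it reaches error $\epsilon F$ per agent with $O(\epsilon^{-2}\log n)$ orders. Liben-Nowell et al. [8] give a randomized relative-error scheme for monotone supermodular games and rule out a deterministic counterpart. Our errors are additive, so there is no conflict.

The closest work in technique is that of Adamczyk, Ueltzen and Vondrák [1], who use Gaussian rounding to obtain universal sets for submodular functions. Our Lemma 2 is a device of this kind, based on the Slepian-type comparison of Gaussian vectors [9], and we claim no novelty for that idea. It does not suffice here, because the game left after partitioning need not be submodular or supermodular inside a part. We handle this by a Lindeberg-style replacement argument (Lemma 3). Our lower bounds hide a perturbation in a concave function of coalition size, in the spirit of [7].

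### 1.3 Outline

After the definitions (§2), we describe exactly what a partition leaves out (§3). We construct the coalitions to be evaluated in §4 and prove the main theorem in §5. The lower bounds are in §6.

## 2. PRELIMINARY DEFINITIONS

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ and $n=|N|\ge2$. Evaluating a coalition and performing an arithmetic operation each take unit time.

### 2.1 Shapley Value

For a set function $g$, write $\partial_i g(S)=g(S\cup\{i\})-g(S\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$. The function is *supermodular* if $\partial_{ij}g\ge0$ for all $i\neq j$, and *submodular* if $-g$ is supermodular.

For $x\in[0,1]^N$, let $R(x)$ contain each $j$ independently with probability $x_j$. The multilinear extension of $g$ is $G(x)=\mathbb E\,g(R(x))$. By Owen's formula [10], the Shapley value is
$$Sh_i(g)=\int_0^1\partial_iG(p\mathbf 1)\,dp. \tag{1}$$
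It is linear in $g$, and its entries sum to $g(N)-g(\emptyset)$.

We also use a fact of Shapley [11]. Let $f$ be a supermodular game on an ordered set $I$, and let $y_i$ be the marginal contribution of $i$ to its predecessors. Then $\sum_{i\in A}y_i\ge f(A)$ for all $A\subseteq I$, with equality for $A=I$.

### 2.2 Similarity and Partitions

Following [2], and writing unions by juxtaposition, let
$$\mathcal M_2(A,B)=v(A)+v(B)-v(AB),$$
$$\mathcal M_3(A,B,C)=v(A)+v(B)+v(C)-v(AB)-v(AC)-v(BC)+v(ABC).$$
The game is *strongly sub-additive* if both are nonnegative for all $A,B,C\subseteq N$.

Fix a partition $C_1,\dots,C_K$ of $N$ with parts of size at most $k$, and let $v_b(S)=v(S\cap C_b)$. A *cut pair* is an unordered pair of agents in different parts. The *cut weight* $F$ is the sum of $\mathcal M_2(\{i\},\{j\})$ over cut pairs. All the values $Sh_i(v_b)$ can be computed in time $O(n2^k)$.

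**THEOREM 1 ([2]).** *If $v$ is strongly sub-additive and $i\in C_b$, then $|Sh_i(v)-Sh_i(v_b)|\le2F$.*

## 3. AN EXACT DECOMPOSITION ACROSS THE CUT

The partition discards the game $v^{\rm out}=v-\sum_bv_b$. We express this game through functions of the following kind.

**DEFINITION 1.** *A set function $g$ is* tame *with bounds $D_1,\dots,D_K$ if*

- *(T1) $g$ is nondecreasing;*
- *(T2) $\partial_{ij}g\ge0$ for every cut pair $\{i,j\}$;*
- *(T3) $g(S)-g(S\setminus C_b)\le D_b$ for all $S$ and $b$.*

We write $D=\sum_bD_b$. Three properties follow directly.

- (P1) Changing a coalition inside $C_b$ changes $g$ by at most $D_b$.
- (P2) For $X\subseteq X'\subseteq C_b$, the increment $g(X'\cup Y)-g(X\cup Y)$ is nondecreasing in $Y\subseteq N\setminus C_b$.
- (P3) For any $Y\subseteq N$, the function $S\mapsto g(S\cup Y)$ is tame with the same bounds.

For an arbitrary game $v$, define
$$w_{ij}=\max\Big\{0,\ \max_S\,(-\partial_{ij}v(S))\Big\},\qquad \sigma_b=\max_{X\subseteq C_b,\ Y\subseteq N\setminus C_b}\big(-\mathcal M_2(X,Y)\big)\ \ge0.$$
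Let $\kappa(S)$ be the sum of $w_{ij}$ over the cut pairs inside $S$, and put
$$F^*=\kappa(N)+\sum_b\sigma_b .$$

**LEMMA 1.** *For every game, $v^{\rm out}=u-\kappa$, where $u$ and $\kappa$ are tame with $D\le2F^*$. If $v$ is strongly sub-additive, then $w_{ij}=\mathcal M_2(\{i\},\{j\})$ and $F^*=F$.*

PROOF. Write $w(X,Y)=\sum_{i\in X,j\in Y}w_{ij}$ and take $D_b=w(C_b,N\setminus C_b)+\sigma_b$. Then $D\le 2F^*$, and $\kappa$ is clearly tame.

Let $u=v^{\rm out}+\kappa$. For a cut pair, $\partial_{ij}u=\partial_{ij}v+w_{ij}\ge0$, which is (T2). Since $u$ vanishes on the subsets of each part, (T2) gives $\partial_iu(S)\ge\partial_iu(S\cap C_b)=0$ for $i\in C_b$, which is (T1). With $X=S\cap C_b$ and $Y=S\setminus C_b$, we get (T3):
$$u(S)-u(Y)=w(X,Y)-\mathcal M_2(X,Y)\le D_b .$$

Finally, for $i,j\notin S$,
$$-\partial_{ij}v(S)=\mathcal M_2(\{i\},\{j\})-\mathcal M_3(\{i\},\{j\},S).$$
The last term vanishes at $S=\emptyset$. Strong sub-additivity therefore gives $w_{ij}=\mathcal M_2(\{i\},\{j\})$, as well as $\sigma_b=0$. ∎

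**COROLLARY 1.** *Let $v$ be strongly sub-additive. For $i\in C_b$ put $\psi_i=Sh_i(v_b)-\frac12\sum_{j\notin C_b}w_{ij}$. Then $\sum_i|Sh_i(v)-\psi_i|\le F$.*

PROOF. The Shapley value of $\kappa$ splits each edge equally between its ends [6]. Hence $Sh_i(v)-\psi_i=Sh_i(u)\ge0$. These numbers sum to $u(N)=v^{\rm out}(N)+F\le F$. ∎

To go further, we need a linear rule that approximates the Shapley value of every tame game within a small fraction of $D$.

## 4. CONSTRUCTING THE COALITIONS

We replace $R(p\mathbf 1)$ in (1) by a random coalition with few enough outcomes to enumerate. It is built in rounds. Each round selects some parts and adds the same pattern of agents in all of them.

### 4.1 Selecting Parts

**LEMMA 2.** *Let $0<\tau\le q\le1/4$. There are random sets $\tilde B,B,B^*\subseteq[K]$ with these properties.*

*(a) $\Pr(b\in B)=q$ for each $b$, and $\mathbb Ef(B)\le\mathbb Ef(B^*)$ for every supermodular $f$.*

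*(b) There is a random variable $P$ with $\mathbb EP=q$ and $\Pr(P>8q)\le\tau$ such that, given $P$, the set $B^*$ contains each $b$ independently with probability $P$.*

*(c) $\tilde B$ is uniform on a list that can be constructed deterministically in time $n^{O(\log^5(1/\tau))}$, and $\Pr(b\in B\triangle\tilde B)\le\tau$ for each $b$.*

We call $\tilde B$ a *$(q,\tau)$-selector*. The other two sets occur only in the analysis.

PROOF. Let $\Psi$ be the upper tail of the standard normal law, and choose $z$ with $\Psi(z)=q$. Put
$$h=\sqrt{2\ln(1/\tau)},\qquad\rho=\frac1{4h^4},\qquad T=\lceil2\rho^{-2}\ln n\rceil .$$
Then $h\ge1$, $\Psi(h)\le\tau$ and $0\le z\le h$.

Greedily choose $a_1,\dots,a_K\in\{\pm T^{-1/2}\}^T$ with pairwise inner products at most $\rho$. This succeeds because, by Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-\rho^2T/2}\le1/n$ of the candidates. For independent standard normals $\gamma_1,\dots,\gamma_T,\zeta_0,\dots,\zeta_K$, set
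$$Z_b=\langle a_b,\gamma\rangle,\qquad Z_b^*=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_b .$$
Let $B=\{b:Z_b>z\}$ and $B^*=\{b:Z^*_b>z\}$.

(a) Compose the multilinear extension of $f$, coordinate by coordinate, with a smooth nondecreasing approximation of the indicator of $(z,\infty)$. The resulting function $H$ has nonnegative mixed partial derivatives. For $W_\lambda=\sqrt{1-\lambda}\,Z+\sqrt\lambda\,Z^*$, Gaussian integration by parts gives
$$\frac d{d\lambda}\mathbb EH(W_\lambda)=\frac12\sum_{b\ne c}\big(\rho-\langle a_b,a_c\rangle\big)\,\mathbb E\,\partial_{bc}H(W_\lambda)\ge0 .$$
Let the approximation converge to the indicator.

(b) Take $P=\Psi\big((z-\sqrt\rho\,\zeta_0)/\sqrt{1-\rho}\big)$. Except with probability at most $\tau$ we have $\zeta_0\le h$, and then the argument of $\Psi$ is at least $z-1/h$. For $x\le z$, the standard hazard-rate bound gives $-\Psi'(x)/\Psi(x)\le1+\max(x,0)\le2h$. Hence $P\le e^2q<8q$.

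(c) Cut the line into an even number $M$ of intervals of equal Gaussian mass. Round each $\gamma_j$ to the endpoint of its interval nearest zero, and define $\tilde Z$ and $\tilde B$ from the rounded vector.

The rounding errors are independent and have mean zero. Their variance is $\theta=O(\log M/M)$: the two unbounded intervals contribute $O(1/M)$, and the others have total length $O(\sqrt{\log M})$. Thus $\mathbb E(Z_b-\tilde Z_b)^2=\theta$, and
$$\Pr(b\in B\triangle\tilde B)\le\Pr(|Z_b-z|\le\theta^{1/3})+\Pr(|Z_b-\tilde Z_b|>\theta^{1/3})\le2\theta^{1/3}.$$
Some $M=\operatorname{poly}(1/\tau)$ makes this at most $\tau/2$. The slack allows rational approximations of the threshold and of the symmetric endpoints. There are $M^T=n^{O(\log^5(1/\tau))}$ equally likely choices of intervals. ∎

### 4.2 Rounds

Number the agents of each part $1,2,\dots$. For $B\subseteq[K]$ and a *pattern* $X\subseteq[k]$, let $B\times X$ be the set of agents whose part is in $B$ and whose number is in $X$.

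Fix an integer $\ell\ge2$, put $\alpha=2^{-\ell}$, and let $\delta\in\{1,\alpha\}$. We use one of two laws for patterns.

- *Product patterns.* $X$ contains each number independently with probability $s=\alpha^2/(256\ell^2)$. Put $q=\alpha\delta$.
- *Singleton patterns.* $X$ is a uniformly random singleton. Put $s=1/k$ and $q=\alpha\delta/k$.

In both cases let
$$r=qs,\qquad L=\ell/r,\qquad\tau=q/L,\qquad p_t=1-(1-r)^t .$$
Then $p_{t+1}-p_t=r(1-p_t)\le\alpha$ and $1-p_L\le\alpha$.

Take the sets of Lemma 2 and an independent pattern $X$. We call $\tilde B\times X$ a *computed* round, $B\times X$ a *Gaussian* round, and $B^*\times X$ an *exchangeable* round. In an *ideal* round, each part is selected independently with probability $q$ and receives its own independent pattern. Let $\tilde S_t,S_t,S_t^*,S_t^\circ$ be unions of $t$ independent rounds of these four types, respectively.

The next lemma is the central step. It charges the error of each round to the growth of a bounded potential, so that the average error does not grow with $L$.

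**LEMMA 3.** *For every tame $g$,*
$$\sum_{t=0}^{L-1}\big|\mathbb Eg(S_t)-\mathbb Eg(S_t^\circ)\big|\le10\,qLD .$$

PROOF. Let $\Gamma_b(Y)=g(Y\cup C_b)-g(Y\setminus C_b)$ and $\Gamma=\sum_b\Gamma_b$. Each $\Gamma_b$ depends only on $Y\setminus C_b$ and is nondecreasing by (P2). Also $0\le\Gamma\le D$. For coalitions $Y$ and $R$, define the excess
$$\mathcal E(Y,R)=g(Y\cup R)-g(Y)-\sum_b\big[g(Y\cup(R\cap C_b))-g(Y)\big].$$
We claim that
$$0\le\mathcal E(Y,R)\le\sum_{b:\,R\cap C_b\ne\emptyset}\big[\Gamma_b(Y\cup R)-\Gamma_b(Y)\big]. \tag{2}$$
Add $R$ to $Y$ one part at a time. When part $b$ is added, the coalition outside $C_b$ lies between $Y\setminus C_b$ and $(Y\cup R)\setminus C_b$. Now $\Gamma_b$ is the sum of the three increments along
$$\emptyset\subseteq Y\cap C_b\subseteq(Y\cup R)\cap C_b\subseteq C_b ,$$
and each is nondecreasing in the outside coalition. So the middle increment has grown by at least zero and at most $\Gamma_b(Y\cup R)-\Gamma_b(Y)$. This proves (2).

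In an ideal round $R$, the selection of $b$ is independent of $R\setminus C_b$. The same holds in an exchangeable round, given $P$ and $X$. Thus (2) and Lemma 2(b) give, for fixed $Y$,
$$\mathbb E\,\mathcal E(Y,R)\le\lambda\,\mathbb E\big[\Gamma(Y\cup R)-\Gamma(Y)\big]+\mu D, \tag{3}$$
with $(\lambda,\mu)=(q,0)$ for ideal rounds and $(\lambda,\mu)=(8q,\tau)$ for exchangeable rounds.

Choose two of the types Gaussian, exchangeable and ideal, the first of which satisfies (3). Let $\bar g(a,c)$ and $\bar\Gamma(a,c)$ be the expectations of $g$ and $\Gamma$ on a union of $a$ rounds of the first type and $c$ of the second, all independent.

For each $b$, the law of $R\cap C_b$ is the same for both types. The sum in the definition of $\mathcal E$ therefore has the same mean for both. Since the second type has nonnegative excess,
$$\bar g(a+1,c)-\bar g(a,c+1)\le\lambda\big[\bar\Gamma(a+1,c)-\bar\Gamma(a,c)\big]+\mu D .$$
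The right side is nonnegative. Summing the left side over $a+c=t-1$ gives $\bar g(t,0)-\bar g(0,t)$. When we also sum over $t<L$, the bracket telescopes in $a$ for each fixed $c$. Hence
$$\sum_{t<L}\big(\bar g(t,0)-\bar g(0,t)\big)_+\le\lambda LD+\mu L^2D .$$
Apply this to the pairs (ideal, Gaussian) and (exchangeable, ideal). As $\tau L=q$, we obtain
$$\sum_{t<L}\big(\mathbb Eg(S_t^\circ)-\mathbb Eg(S_t)\big)_+\le qLD,\qquad\sum_{t<L}\big(\mathbb Eg(S_t^*)-\mathbb Eg(S_t^\circ)\big)_+\le9qLD .$$
Finally, $B\mapsto g(Y\cup(B\times X))$ is supermodular for fixed $X$ and $Y$, by (T2). Applying Lemma 2(a) to one round at a time gives $\mathbb Eg(S_t)\le\mathbb Eg(S_t^*)$, and the lemma follows. ∎

**LEMMA 4.** *For each $t<L$ there is a random $x\in[0,1]^N$ with $\|x-p_t\mathbf 1\|_\infty\le2\alpha$, and a coupling under which $S_t^\circ$ and $R(x)$ differ in any given part with probability at most $\ell\alpha\delta$.*

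PROOF. For singleton patterns take $x=p_t\mathbf1$. In one round a part receives the empty pattern with probability $1-q$ and each singleton with probability $q/k$. Independent inclusion with probability $r=q/k$ gives these outcomes probabilities at least $1-q$ and $(1-q)q/k$. The two laws are thus within $q^2$ in total variation, and $Lq^2=\ell\alpha\delta$.

For product patterns, let $n_b$ count the rounds that select part $b$. Given all the counts, agents are present independently, with probability $\pi_b=1-(1-s)^{n_b}$ in part $b$. We have $\mathbb E\pi_b=p_t$. Since $n_b$ is binomial with mean $tq\le\ell/s$, Bernstein's inequality gives
$$\Pr\Big(|n_b-tq|>\frac\alpha{4s}\Big)\le2\exp\Big(-\frac{\alpha^2}{64s\ell}\Big)=2e^{-4\ell}\le\alpha^2 .$$
The map $y\mapsto(1-s)^y$ is $2s$-Lipschitz for $y\ge0$. So outside this event $\pi_b$ lies in a fixed interval of length $\alpha$, and the mean $p_t$ is within $\alpha^2$ of that interval. Outside the event, set $x=\pi_b$ on $C_b$. On the event, set $x=p_t$ on $C_b$ and resample the part. ∎

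## 5. APPROXIMATING THE SHAPLEY VALUE

A *transversal* is a set $I$ with at most one agent from each part. Algorithm 1 treats all agents of a transversal together. We use $\delta=1$ only when $|I|=1$.

> **Algorithm 1.** Estimating the Shapley values of a game $g$ on an ordered transversal $I$.
>
> 1. If $\delta=1$, let $\tilde J=I$. Otherwise let $\tilde J$ consist of the agents of $I$ whose parts are chosen by a $(\delta,\tau)$-selector, independent of all rounds.
> 2. For each initial segment $A$ of $I$, enumerate all outcomes to compute
> $$f(A)=\frac r\delta\sum_{t=0}^{L-1}\mathbb E\big[g(\tilde S_t\cup(\tilde J\cap A))-g(\tilde S_t)\big].$$
> 3. For each $i\in I$, return the marginal contribution $y_i$ of $i$ to its predecessors under $f$.

The algorithm is deterministic and linear in $g$, and it does not use the bounds $D_b$. Its analysis needs one more estimate.

**LEMMA 5.** *Let $g$ be tame and $i\in C_b$. Let $\omega_{it}$ be the maximum minus the minimum of $\partial_iG$ on $\{x\in[0,1]^N:\|x-p_t\mathbf1\|_\infty\le10\alpha\}$. Then $0\le\partial_iG\le D_b$, and*
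$$\sum_{t<L}r(1-p_t)\,\omega_{it}\le42\,\alpha D_b .$$

PROOF. The function $\Delta(S)=g(S)-g(S\setminus C_b)$ takes values in $[0,D_b]$. It is nondecreasing in all agents, by (T1) and (P2). We have $\partial_iG=G^+-G^-$, where
$$G^+(x)=\mathbb E\Delta(R(x)\cup\{i\}),\qquad G^-(x)=\mathbb E\Delta(R(x)\setminus\{i\}).$$
This gives the first claim. Both $G^+$ and $G^-$ are nondecreasing.

Let $\Theta(p)=G^+(p\mathbf1)+G^-(p\mathbf1)$, extended by its endpoint values outside $[0,1]$. For $p\in[p_t,p_{t+1}]$ we have $\omega_{it}\le\Theta(p+10\alpha)-\Theta(p-11\alpha)$. Since $\Theta$ is nondecreasing with values in $[0,2D_b]$, the right side has integral at most $21\alpha\cdot2D_b$. ∎

**LEMMA 6.** *For every tame game $g$, Algorithm 1 satisfies $\sum_{i\in I}|y_i-Sh_i(g)|=O(\alpha\ell^2D)$, with an absolute implied constant.*

PROOF. The formula for $f$ makes sense for every $A\subseteq I$. We first show that
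$$\Big|f(A)-\sum_{i\in A}Sh_i(g)\Big|=O(\alpha\ell^2D)\quad\text{for all }A\subseteq I. \tag{4}$$
Let $J$ and $J^*$ be the versions of $\tilde J$ built from the sets $B$ and $B^*$ of Lemma 2. If $\delta=1$, let $J=I$.

*Step 1: changing the distributions.* Recall that $rL=\ell$ and $L\tau=q\le\alpha\delta$. We make three replacements in $f(A)$.

- Replace $\tilde S_t,\tilde J$ by $S_t,J$. Each part is affected with probability at most $L\tau$. By (P1), the change is at most $2\alpha\ell D$.
- Replace $S_t$ by $S_t^\circ$. Condition on $J$, and apply Lemma 3 to $g$ and to $g(\cdot\cup(J\cap A))$, which is tame by (P3). The change is at most $20\alpha\ell D$.
- Replace $S_t^\circ$ by the set $R(x)$ of Lemma 4, independent of $J$. By (P1), the change is at most $2\alpha\ell^2D$.

*Step 2: linearizing in $J$.* Fix $t$ and $x$. For $i\in I\cap C_b$ put
$$m_{it}=(1-p_t)\,\partial_iG(p_t\mathbf1),\qquad\eta_{it}=(1-p_t)\,\omega_{it}+2\alpha D_b .$$
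Both are nonnegative. Whenever $\|x'-p_t\mathbf1\|_\infty\le10\alpha$,
$$\big|(1-x_i)\,\partial_iG(x')-m_{it}\big|\le\eta_{it}. \tag{5}$$
The function $f_x(A')=\mathbb E[g(R(x)\cup A')-g(R(x))]$ is supermodular on subsets of $I$, and $f_x(\{i\})=(1-x_i)\partial_iG(x)$. We claim that
$$\Big|\frac1\delta\mathbb Ef_x(J\cap A)-\sum_{i\in A}m_{it}\Big|\le\sum_{i\in A}\eta_{it}+\alpha D. \tag{6}$$
For $\delta=1$ this follows from (5), so let $\delta=\alpha$. Supermodularity gives $\mathbb Ef_x(J\cap A)\ge\delta\sum_{i\in A}f_x(\{i\})$. With (5), this proves the lower bound.

For the upper bound, Lemma 2(a) lets us replace $J$ by $J^*$. Given $P$, adding $J^*\cap A$ raises $x_i$ to $x_i+P(1-x_i)$ for each $i\in A$. By the mean value theorem,
$$\mathbb E[f_x(J^*\cap A)\mid P]=P\sum_{i\in A}(1-x_i)\,\partial_iG(x')$$
for some $x'$ in the cube with $\|x'-x\|_\infty\le P$. If $P\le8\alpha$, this is at most $P\sum_{i\in A}(m_{it}+\eta_{it})$ by (5). The remaining case has probability at most $\tau\le\alpha\delta$, and there the value is at most $D$. Since $\mathbb EP=\delta$, (6) follows.

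*Step 3: integrating.* Because $I$ is a transversal, Lemma 5 gives
$$r\sum_{t<L}\sum_{i\in I}\eta_{it}\le(42+2\ell)\alpha D .$$
Moreover, $r\sum_{t<L}m_{it}$ is a Riemann sum for the integral (1) over $[0,p_L]$. By Lemma 5 and $1-p_L\le\alpha$, it is within $43\alpha D_b$ of $Sh_i(g)$. Average (6) over $x$, multiply by $r$, and sum over $t$. Together with Step 1, this proves (4).

*Step 4: from sets to agents.* By (T2), $f$ is a supermodular game on $I$. Let $A=\{i\in I:y_i<Sh_i(g)\}$. Shapley's inequality from §2.1 gives
$$\sum_{i\in I}|y_i-Sh_i(g)|\le\Big(f(I)-\sum_{i\in I}Sh_i(g)\Big)+2\Big(\sum_{i\in A}Sh_i(g)-f(A)\Big).$$
Both terms are bounded by (4). ∎

**THEOREM 2 (Main theorem).** *Let $v$ be strongly sub-additive, let a partition with parts of size at most $k$ and cut weight $F$ be given, and let $0<\epsilon<1/2$. One can deterministically compute a vector $\hat\phi$ with*

*(a) $\max_i|\hat\phi_i-Sh_i(v)|\le\epsilon F$, in time $\min\{(n2^k)^{\tilde O(1/\epsilon^3)},\ n^{\tilde O(k^2/\epsilon)}\}$;*

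*(b) $\sum_i|\hat\phi_i-Sh_i(v)|\le\epsilon F$, in time $n^{\tilde O(k^4/\epsilon^2)}$.*

*For an arbitrary game, the same algorithms achieve these bounds with $F^*$ in place of $F$.*

PROOF. Run Algorithm 1 on $v^{\rm out}$ and return $\hat\phi_i=Sh_i(v_b)+y_i$ for $i\in C_b$. By Lemma 1, $v^{\rm out}=u-\kappa$ with both games tame. By linearity and Lemma 6, the total error on the transversal is $O(\alpha\ell^2F^*)$.

Since $\tau\ge L^{-2}$, each selector list is built in time $n^{\operatorname{polylog}L}$. Enumerating $L$ rounds and $\tilde J$ therefore takes time

- $(n2^k)^{\tilde O(L)}$ for product patterns, where $L=256\ell^3/(\alpha^3\delta)$;
- $n^{\tilde O(L)}$ for singleton patterns, where $L=\ell k^2/(\alpha\delta)$.

Both bounds absorb the exact computation inside the parts.

For (a), treat each agent separately with $\delta=1$, using the cheaper pattern law. Take the least $\ell$ for which the error bound is at most $\epsilon F^*$. Then $1/\alpha=\tilde O(1/\epsilon)$.

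For (b), split $N$ into the $k$ transversals $[K]\times\{j\}$, and use singleton patterns with $\delta=\alpha$. Some $1/\alpha=\tilde O(k/\epsilon)$ makes the error on each transversal at most $\epsilon F^*/k$.

For strongly sub-additive games, $F^*=F$ by Lemma 1. ∎

## 6. STAR GAMES AND LOWER BOUNDS

Let $N=\{0\}\cup[m]$. Given a nondecreasing submodular function $h:2^{[m]}\to[0,3]$ with $h(\emptyset)=0$, define the *star game*
$$v_h(S)=12|S|-\mathbf 1[0\in S]\;h(S\setminus\{0\}).$$

**LEMMA 7.** *The game $v_h$ is strongly sub-additive, and every partition has $F\le\sum_jh(\{j\})$.*

PROOF. The term $12|S|$ contributes $12|A\cap B|$ to $\mathcal M_2$ and $12|A\cap B\cap C|$ to $\mathcal M_3$. The other term contributes at least $-12$ to each. So we may assume that the relevant intersection is empty. Then $\mathcal M_2\ge0$ by monotonicity.

For $\mathcal M_3$, we ignore agent $0$ in the arguments of $h$. If none of the sets contains $0$, then $\mathcal M_3=0$. If only $A$ does, then
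$$\mathcal M_3=h(AB)+h(AC)-h(ABC)-h(A)\ge0$$
by submodularity and monotonicity. If exactly $A$ and $B$ do, then $\mathcal M_3$ is this expression plus $h(BC)-h(B)\ge0$.

The only pairwise similarities that can be nonzero are $\mathcal M_2(\{0\},\{j\})=h(\{j\})$. ∎

For example, $h(S)=|S|/m$ gives total edge weight $1$. Any partition with $k\le n/2$ has $F\ge1/2$, and the estimate of Theorem 1 errs by $F/2$ at agent $0$.

**THEOREM 3.** *Fix any partition and a sufficiently small $\epsilon>0$. Consider a deterministic, possibly adaptive, algorithm that accesses the game only by evaluating coalitions.*

*(a) If $n\ge1/\epsilon$ and the algorithm has error at most $\epsilon F$ for each agent on all strongly sub-additive games, then it needs $2^{\Omega(1/\epsilon)}$ evaluations.*

*(b) If $n\ge1/\epsilon^2$ and it has total error at most $\epsilon F$ on all such games, then it needs $2^{\Omega(1/\epsilon^2)}$ evaluations.*

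PROOF. Let $m=n-1$, and identify subsets of $[m]$ with vertices of $[0,1]^m$. Put $h_0(x)=2\bar x-\bar x^2/2$, where $\bar x$ is the mean coordinate. Then $1/m\le\partial_jh_0\le2/m$ and $\partial_{ij}h_0=-1/m^2$.

Run the algorithm on $v_{h_0}$. Let $\mathcal Q$ consist of $\emptyset$ and the intersections of its queries with $[m]$. Suppose that $|\mathcal Q|\le e^\Lambda$, where both $\Lambda$ and $m/\Lambda$ exceed a large absolute constant. We construct other games that agree with $v_{h_0}$ on all the queries.

The distance $d_Q(x)=\frac1m\sum_j|x_j-\mathbf 1[j\in Q]|$ is affine on the cube. Define the soft minimum
$$d(x)=-\frac1{10\Lambda}\ln\sum_{Q\in\mathcal Q}e^{-10\Lambda d_Q(x)} .$$
It satisfies
$$\min_Qd_Q-\tfrac1{10}\le d\le\min_Qd_Q,\qquad|\partial_jd|\le\frac1m,\qquad|\partial_{ij}d|\le\frac{10\Lambda}{m^2}.$$
Let $\xi$ be the composition of $d$ with a fixed smooth step function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/10,\infty)$. Then $0\le\xi\le1$, and $\xi$ vanishes on $\mathcal Q$. Its first derivatives are $O(1/m)$ and its second derivatives are $O(\Lambda/m^2)$. Put
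$$z(x)=\frac{\sqrt\Lambda}m\sum_j(-1)^jx_j,\qquad h_1=h_0+\frac c\Lambda\,\xi,\qquad h_2=h_0+\frac c\Lambda\,\xi\tanh z .$$

Both perturbations have first derivatives $O(c/m)$ and second derivatives $O(c/m^2)$. For a small absolute constant $c>0$, the functions $h_1$ and $h_2$ thus have first derivatives in $[0,3/m]$ and nonpositive mixed derivatives. They also vanish at $\emptyset$. By Lemma 7, all three star games are strongly sub-additive with $F\le3$. The algorithm returns the same vector on all three.

Let $x$ have independent Bernoulli($p$) coordinates, with $p\in[1/4,3/4]$. Then $\mathbb Ed_Q(x)\ge1/4$, $|\mathbb Ez(x)|\le\sqrt\Lambda/m$ and $\operatorname{Var}z(x)\le\Lambda/(4m)$. Apply Hoeffding's inequality with a union bound over $\mathcal Q$, and Chebyshev's inequality to $z$. With probability at least $1/2$, we have $\min_Qd_Q\ge1/5$ and $|z|\le1$, even after any one coordinate of $x$ is moved within $[0,1]$. At all these points $\xi=1$.

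By (1), it follows that
$$|Sh_0(v_{h_1})-Sh_0(v_{h_0})|\ge\frac c{4\Lambda}.$$

Next, let $x^{(j)}$ be $x$ with coordinate $j$ replaced by a uniform point of $[0,1]$. By (1),
$$Sh_j(v_{h_0})-Sh_j(v_{h_2})=\int_0^1p\;\mathbb E\,\partial_j(h_2-h_0)(x^{(j)})\,dp .$$
Here
$$(-1)^j\partial_j(h_2-h_0)=\frac c{m\sqrt\Lambda}\,\xi\operatorname{sech}^2z+O\Big(\frac c{m\Lambda}\Big).$$
The first term is always nonnegative, and it is $\Omega(c/(m\sqrt\Lambda))$ on the event above. Since $\Lambda$ is large, summing over $j$ gives
$$\sum_j|Sh_j(v_{h_2})-Sh_j(v_{h_0})|=\Omega(1/\sqrt\Lambda).$$

The guarantee in (a) bounds the first gap by $6\epsilon$, and the guarantee in (b) bounds the second by $6\epsilon$. For a small absolute constant $c'$, taking $\Lambda=c'/\epsilon$ or $\Lambda=c'/\epsilon^2$, respectively, gives a contradiction. ∎

Exponential dependence on $k$ is also necessary. With a single part we have $F=0$, so the answer must be exact. The game $\mathbf1[S\ne\emptyset]$ remains strongly sub-additive when the value of one nonempty coalition changes by $1/10$, and this changes the Shapley value. All $2^k-1$ nonempty coalitions must therefore be evaluated.

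Two gaps remain. For fixed $k$, the logarithms of our upper and lower bounds differ by a factor $\log n\cdot\operatorname{polylog}(1/\epsilon)$. For growing $k$, we do not know whether total error $\epsilon F$ can be reached in time polynomial in $n2^k$.
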